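# WHEN IS SCHWARZ'S PENALTY MINIMAX? HEAVY TAILS AND THE MAGNITUDE OF THE DIMENSION PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice between two nested least squares predictors by a penalized normal log-likelihood. Goldenshluger and Greenshtein showed that minimax regret penalties are bounded under sixteen moments, and close to AIC for normal data. We show that the same criterion can require unbounded penalties, and that their magnitude is governed by a truncated mixed fourth moment of the regressors and the error. For multivariate Student distributions with $\nu$ degrees of freedom we find the minimax penalty, including its constant. It is bounded for $\nu>4$, of order $\log n$ for $\nu=4$, and of order $n^{2-\nu/2}$ for $2<\nu<4$. At $\nu=4$, leave-one-out cross-validation is equivalent to BIC, and if regret refers to realized prediction errors, BIC takes exactly the place that AIC has for normal data. For classes defined by moments we find the sharp condition for boundedness. When it fails, we compute the minimax regret over all selection rules, and show that it is half that of the best deterministic penalty.

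## 1. Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of a random vector $(Y,X)$ with $X\in\mathbb R^m$. Two predictors of a future response are fitted by least squares. Model I uses all $m$ explanatory variables, and model II uses the first $k$; put $d=m-k$. A *penalized rule* selects model I when its maximized normal log-likelihood exceeds that of model II by at least $C_n$. The AIC of Akaike (1974) has $C_n=d$, the BIC of Schwarz (1978) has $C_n=\frac d2\log n$, and the penalty of Hannan and Quinn (1979) is of order $\log\log n$.

Goldenshluger and Greenshtein (2000) compared these magnitudes through the maximal regret over a class of joint distributions. For the multivariate normal class they found that the minimax penalty is close to $d$ when $d$ is large. For general classes with sixteen moments they proved that it is bounded in $n$. They traced the disagreement with Schwarz to his use of a prior that does not change with $n$. We ask whether their own criterion, with the same two models, can call for a penalty of Schwarz's size, and what determines the magnitude in general.

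Other work gives little reason to expect this. In normal regression, consistent rules such as BIC lose the minimax rate [Yang (2005)]. The logarithmic penalty of Foster and George (1994) is due to the number of candidate variables. Leave-one-out cross-validation behaves like AIC [Stone (1977)], and in the theory of Shao (1997) it resembles BIC only when nearly all observations are left out. Heteroscedasticity is known to change the appropriate penalty [Takeuchi (1976), Arlot (2008)], but under conditions that keep it bounded for fixed models. Boisbunon et al. (2013) justify AIC for a fixed design and a spherically symmetric error vector.

The closest results on the expected risk of least squares are those of Mourtada (2022), whose bounds for misspecified models use fourth moments. Heavy-tailed designs are studied in proportional asymptotics by Adomaityte et al. (2024) and by Takanami, Takahashi and Kabashima (2026). Tajdini et al. (2026) treat robust regression when a conditional moment of the error is bounded. None of these papers concerns the choice of a penalty.

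We show that the relevant quantity is
$$\sup E\big[\varepsilon^2\min(|X|^2,n)\big],\tag{1}$$
where $X$ and the error $\varepsilon$ are standardized and the supremum is over the class. Section 2 states the criterion. In Section 3 we obtain the expected risk of least squares, with its constant, under second moments only. In Section 4 we solve the minimax problem for multivariate Student distributions and identify the role of BIC at four degrees of freedom. In Section 5 we prove that (1) bounds the minimax penalty for general classes, and gives its exact order under further conditions. There we also solve the problem for moment classes, among all selection rules.

## 2. The minimax criterion

The dimensions $0\le k<m$ are fixed. Let $\mathscr H$ be a set of distributions $H$ of a pair $(X,\varepsilon)$ such that
$$EXX'=I_m,\qquad EX\varepsilon=0,\qquad E\varepsilon^2=1 .$$
It generates the class $\mathscr G$ of distributions of $(\alpha'X+\sigma\varepsilon,\ TX)$, where $H\in\mathscr H$, $\alpha\in\mathbb R^m$, $0<\sigma\le1$, and $T$ is invertible and lower triangular. Thus the regression coefficients vary freely. The bound on $\sigma$ keeps the regret finite.

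Let $\theta_n^j$ be the expected squared prediction error of model $j$, and let $\theta_n=\theta_n^{\rm I}-\theta_n^{\rm II}$. The regret of a selection rule is
$$(\theta_n)_+P(\text{select I})+(-\theta_n)_+P(\text{select II}).\tag{2}$$
This is the risk of Goldenshluger and Greenshtein for the loss $l(\theta)=|\theta|$. Let $r_n$ be its supremum over $\mathscr G$, and let $r_n^*$ be the infimum of $r_n$ over penalties $C_n\ge0$. A sequence of penalties is *asymptotically minimax* if $r_n\le(1+o(1))r_n^*$.

In terms of residual sums of squares, a penalized rule selects model I when
$$F:=\frac{{\rm RSS}_{\rm II}}{{\rm RSS}_{\rm I}}-1\ \ge\ x_n:=e^{2C_n/n}-1,$$
with $F=\infty$ if ${\rm RSS}_{\rm I}=0$. We call $x_n$ the threshold. When $x_n\to0$ we have $C_n\sim nx_n/2$. By invariance we take $T=I_m$ and $\sigma=1$ when studying these rules.

Write $X=(U',Z')'$ with $U\in\mathbb R^k$ and $Z\in\mathbb R^d$, and use the subscripts $U,Z$ for the corresponding blocks of vectors and matrices. Let $\hat\alpha_{\rm I}$ and $\hat\alpha_{\rm II}$ be the least squares estimates, the second padded with zeros. Put
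$$b=\alpha_Z,\quad \tau=|b|,\quad \Delta=\hat\alpha_{\rm I}-\alpha,\quad \ell_j=|\hat\alpha_j-\alpha|^2,\quad S=\frac1n\sum_{i=1}^nX_iX_i' .$$
Then $\theta_n^j=1+E\ell_j$, and $\Delta$ does not depend on $\alpha$. We use the following conditions.

**(A)** $|X|^2$ and $\varepsilon^2$ are uniformly integrable over $\mathscr H$.

**(B)** For some $n_0$, $\ \sup_{n\ge n_0,\,H\in\mathscr H}E\lambda_{\min}(S)^{-8}<\infty$.

**(C)** Under each $H$, $\varepsilon=VN_0$, where $V\ge0$ and $N_0$ is standard normal and independent of $(X,V)$.

Condition (A) implies that $S\to I_m$ and $n^{-1}\sum\varepsilon_i^2\to1$ in probability, uniformly over $\mathscr H$. Condition (B) is that of Goldenshluger and Greenshtein for almost surely nonsingular $S$. Condition (C) allows arbitrary heteroscedasticity, and it is assumed only where stated.

Condition (B) follows from the small-ball bound
$$P(|u'X|\le t)\le Kt\qquad\text{for all } |u|=1,\ t>0,\ H\in\mathscr H.\tag{3}$$
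Mourtada (2022) proves much sharper results of this kind, but for fixed $m$ a net argument suffices. For $t<1$ take a $t^2$-net of the unit sphere with at most $(3/t^2)^m$ points. If $\lambda_{\min}(nS)\le t^2$, then for some net point $u$ every $i$ satisfies $|X_i|>1/t$ or $|u'X_i|\le2t$. This has probability at most $(3/t^2)^m(mt^2+2Kt)^n$, which is $O(t^{17})$ for $n=2m+17$. The expectation in (B) is therefore bounded for this $n$, and it is nonincreasing in $n$ by Jensen's inequality.

Below, $c$ denotes positive constants that may change from line to line.

## 3. Least squares under second moment conditions

Define
$$g(u)=\frac{u}{(1+u)^2},\qquad h(u)=\min(u,1),$$
so that $0\le g\le h$.

**LEMMA 1.** *Assume* (A) *and* (B). *Let $e$ be any variable, jointly distributed with $X$, with $Ee^2<\infty$ and $EXe=0$. Put $\Delta(e)=(nS)^{-1}\sum X_ie_i$ and $\kappa=E[e^2h(|X|^2/n)]$.*

(i) *Uniformly in $H$ and $e$,*
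$$E|\Delta(e)|^2=E[e^2g(|X|^2/n)]+o(\kappa).$$

(ii) *Suppose the law of $(X,e)$ is fixed and $E[e^2;|X|^2>\delta n]=o(\kappa)$ for every $\delta>0$. Then $E[|\Delta(e)|^2;\|S-I_m\|>\eta]=o(\kappa)$ for every $\eta>0$.*

**PROOF.** Fix $0<\delta<4^{-4}$; the constants $c$ do not depend on $\delta$. Put
$$J_i=1\{|X_i|^2>\delta n\},\quad M=\sum J_i,\quad \xi_i=\frac{X_ie_i(1-J_i)}n,\quad \psi_i=\frac{X_ie_i}{n+|X_i|^2}.$$
By (A), $E|X|^2J\to0$ and $nEJ\to0$. Also $Ee^2J\le\kappa/\delta$ and $nE|\xi|^2\le\kappa$. Since $nE\xi=-EXeJ$, the Cauchy–Schwarz inequality gives
$$|nE\xi|^2+|nE\psi J|^2\le2\,Ee^2J\;E|X|^2J=o(\kappa).\tag{4}$$

*Observations with $J_i=1$.* Let $S_i=S-X_iX_i'/n$ and $\lambda_i=\lambda_{\min}(S_i)$. Then
$$(nS)^{-1}X_i-\frac{X_i}{n+|X_i|^2}=\frac{S^{-1}(I_m-S_i)X_i}{n+|X_i|^2}.$$
Leverages are at most one, so $|(nS)^{-1}X_i|^2\le1/(n\lambda_i)$. The displayed vector therefore has norm at most $\zeta_i/\sqrt n$, where
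$$\zeta_i=\min\{\lambda_i^{-1}\|I_m-S_i\|,\ \lambda_i^{-1/2}+1\}.$$
This variable is independent of observation $i$, and $E\zeta_i^4\to0$ by (A) and (B). The Cauchy–Schwarz inequality over the $M$ nonzero terms yields
$$E\Big|\sum J_i\{(nS)^{-1}X_ie_i-\psi_i\}\Big|^2\le Ee^2J\cdot E[(1+M-J_1)\zeta_1^2]=o(\kappa).\tag{5}$$

*Observations with $J_i=0$.* Let $\Xi=\sum(\xi_i-E\xi)$ and $D=\sum D_i$, where $D_i$ is $X_iX_i'(1-J_i)/n$ minus its mean. In the Frobenius norm, $\|D_i\|_F\le2\delta$ and $nE\|D_1\|_F^2\le m\delta$. In the expansion of $E\|D\|_F^2|\Xi|^2$, terms in which some index occurs only once vanish. Hence
$$E\|D\|_F^2|\Xi|^2\le(4\delta^2+3m\delta)\kappa .$$
Since $J_i\xi_i=0$, we also have $EM|\Xi|^2\le\kappa\, nEJ=o(\kappa)$.

For large $n$ the event $\Omega=\{\|S-I_m\|>2\delta^{1/4}\}$ implies $M\ge1$ or $\|D\|_F>\delta^{1/4}$. Thus
$$E[|\Xi|^2;\Omega]\le(c\sqrt\delta+o(1))\kappa.\tag{6}$$
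Outside $\Omega$ we have $\|S^{-1}-I_m\|\le4\delta^{1/4}$. This norm is at most $3$ when $\lambda_{\min}(S)\ge1/4$, and at most $1/\lambda_{\min}(S)$ otherwise.

For the last case, split the sample into halves and write $S=S^{(1)}+S^{(2)}$ and $\Xi=\Xi^{(1)}+\Xi^{(2)}$. The variable $\lambda_{\min}(S^{(2)})$ is at most $\lambda_{\min}(S)$, is independent of $\Xi^{(1)}$, and tends to $1/2$ in probability. By (B),
$$E[\lambda_{\min}(S)^{-2}|\Xi^{(1)}|^2;\ \lambda_{\min}(S)<1/4]=o(\kappa),$$
and likewise for $\Xi^{(2)}$. Together with (4) and (6), this gives
$$E\Big|S^{-1}\sum\xi_i-\Xi\Big|^2\le(c\sqrt\delta+o(1))\kappa.\tag{7}$$

*Conclusion.* We have $|\xi_i-\psi_i(1-J_i)|\le\delta|\xi_i|$. Hence (4), (5) and (7) imply
$$E\Big|\Delta(e)-\sum(\psi_i-E\psi)\Big|^2\le(c\sqrt\delta+o(1))\kappa .$$
The centered sum has second moment $E[e^2g(|X|^2/n)]-n|E\psi|^2$. Since $nE\psi=-E[Xe|X|^2/(n+|X|^2)]$, we have $n|E\psi|^2\le m\kappa/n$. Letting $n\to\infty$ and then $\delta\to0$ proves (i).

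Under the hypothesis of (ii), $E|\sum\psi_iJ_i|^2\le Ee^2J+|nE\psi J|^2=o(\kappa)$. Thus $E|\Delta(e)-\Xi|^2\le(c\sqrt\delta+o(1))\kappa$, and (ii) follows from (6) as $\delta\to0$. □

Put
$$q_n(H)=E\big[\varepsilon^2\{g(|X|^2/n)-g(|U|^2/n)\}\big],\qquad \kappa_n=\sup_{H\in\mathscr H}E[\varepsilon^2h(|X|^2/n)].$$
Let $q_n^+$ and $q_n^-$ be the supremum and infimum of $q_n(H)$ over $\mathscr H$. Then $|q_n^\pm|\le\kappa_n\to0$, and $n\kappa_n$ is the quantity (1).

Apply Lemma 1 to $(X,\varepsilon)$, to $(U,\varepsilon)$ and to $(U,b'Z)$. In the last case $\kappa\le\tau^2E[|X|^2h(|X|^2/n)]=o(\tau^2)$. Bounding the cross term in $E\ell_{\rm II}$ by the Cauchy–Schwarz inequality, we obtain
$$\theta_n=q_n(H)-\tau^2+o(\kappa_n+\tau^2),\qquad E|\Delta|^2\le2\kappa_n,\tag{8}$$
for large $n$, uniformly in $H$ and $\alpha$.

The next lemma describes $F$. Its last part bounds the chance that an outlier cancels a strong signal.

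**LEMMA 2.** *Assume* (A) *and* (B), *and let $n$ be large.*

(i) *$F=|b+\Delta_Z|^2(1+o_P(1))$, uniformly in $H$ and $\alpha$.*

(ii) *On $\{F<x\}$ we have $|b+\Delta_Z|^2\le|\hat\alpha_{\rm I}-\hat\alpha_{\rm II}|^2\le xQ$, where $Q$ does not depend on $\alpha$ and is uniformly integrable in $n$ and $H$.*

(iii) *Put $\omega(t)=\sup_{n,H}E[Q;Q>t]$. Under* (C), *for $x>0$ and $0<\eta\le1/2$,*
$$\tau^2P(F<x)\le c\eta\kappa_n+x\eta^{-2}\omega(\eta^2\tau^2/x).$$

**PROOF.** We have
$$\frac{{\rm RSS}_{\rm II}-{\rm RSS}_{\rm I}}n=(\hat\alpha_{\rm I}-\hat\alpha_{\rm II})'S(\hat\alpha_{\rm I}-\hat\alpha_{\rm II})=\min\{v'Sv:\ v_Z=b+\Delta_Z\}$$
and ${\rm RSS}_{\rm I}/n=n^{-1}\sum\varepsilon_i^2-\Delta'S\Delta$. This gives (i). It also gives the inequalities in (ii), with $Q=n^{-1}\sum\varepsilon_i^2/\lambda_{\min}(S)$. Splitting the sample into halves, as above, bounds $Q$ by a sum of two products of independent uniformly integrable variables. This proves (ii).

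For (iii), the event $F<x$ implies $xQ>\eta^2\tau^2$ or $|b+\Delta_Z|\le\eta\tau$. Markov's inequality handles the first alternative. Given all the $(X_i,V_i)$, the variable $b'\Delta_Z/\tau$ is $N(0,w^2)$, where $Ew^2\le2\kappa_n$. With $\varphi$ the standard normal density, the second alternative has conditional probability at most
$$\frac{2\eta\tau}{w}\,\varphi\Big(\frac{\tau}{2w}\Big)\le\frac{c\eta w^2}{\tau^2}.\qquad\square$$

Letting $n\to\infty$ and then $\eta\to0$ in (iii) shows that
$$\kappa_n+x_n=O(s_n),\quad\tau^2/s_n\to\infty\quad\Longrightarrow\quad\tau^2P(F<x_n)=o(s_n).\tag{9}$$

We now describe the limiting decision problems. Let $\chi_d^2(\lambda)$ be a noncentral chi-square variable, and for $q>0$ define
$$R_q(\lambda,y)=(q-\lambda)_+P\{\chi^2_d(\lambda)\ge y\}+(\lambda-q)_+P\{\chi^2_d(\lambda)<y\}.$$
As $y$ increases, the supremum over $\lambda\le q$ decreases continuously and strictly from $q$ to $0$. The supremum over $\lambda\ge q$ increases continuously and strictly from $0$ to $\infty$. Hence $\sup_\lambda R_q(\lambda,y)$ has a positive minimum, attained at a unique point, which we denote by $y=2c_d(q)$.

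Let $q=\rho d$ with $\rho>0$ fixed. The variable $\chi_d^2(\lambda)$ has mean $d+\lambda$ and variance $2d+4\lambda$. For each large fixed $M$ and all large $d$, Chebyshev's inequality gives
$$\sup_\lambda R_q(\lambda,d+q)\le\sqrt{2d+4q}+4,\qquad \sup_\lambda R_q(\lambda,y)\ge\tfrac12M\sqrt d\quad\text{if }|y-d-q|\ge2M\sqrt d.\tag{10}$$
For the second bound take $\lambda=q\pm M\sqrt d$. Therefore
$$c_d(\rho d)=\tfrac12(1+\rho)d+O(\sqrt d),\qquad d\to\infty.\tag{11}$$

**LEMMA 3.** *Assume* (A)–(C). *Let $s_n\to0$, $\kappa_n=O(s_n)$ and $q_n^\pm/s_n\to q^\pm$, with $q^++q^->0$.*

(i) *Suppose $\Delta_Z/\sqrt{s_n}\to0$ in probability, uniformly over $\mathscr H$. Then $r_n^*/s_n\to(q^+-q^-)/2$, and every asymptotically minimax sequence satisfies $C_n\sim ns_n(q^++q^-)/4$. If $q^+>q^-$, this relation is also sufficient.*

(ii) *Suppose $\mathscr H$ has one element, $q^\pm=q$, and $\Delta_Z/\sqrt{s_n}$ converges in law to $N(0,I_d)$. Then $C_n$ is asymptotically minimax if and only if $C_n\sim ns_nc_d(q)$.*

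*In both cases, $C_n=o(ns_n)$ implies $r_n\sim q^+s_n$.*

**PROOF.** We argue along subsequences on which $x_n/s_n\to y\in[0,\infty]$.

If $y=\infty$, take $\tau^2=Ms_n$. Then $F=O_P(s_n)$, so model II is selected with probability tending to one. By (8), $-\theta_n\ge(M-c)s_n$ eventually, with $c$ independent of $M$. Hence $r_n/s_n\to\infty$. This step uses only (A), (B) and $\kappa_n=O(s_n)$.

Let $y<\infty$. Consider any sequence $(H_n,b_n)$ with $\tau^2/s_n\to\lambda\in[0,\infty]$ and $q_n(H_n)/s_n\to q$. If $\lambda=\infty$, then eventually $0<-\theta_n\le2\tau^2$, and the regret is $o(s_n)$ by (9). If $\lambda<\infty$, then $\theta_n/s_n\to q-\lambda$. Moreover, $F/s_n$ converges in law to $\lambda$ in case (i), and to $\chi^2_d(\lambda)$ in case (ii).

In case (ii) it follows that $r_n/s_n\to\sup_\lambda R_q(\lambda,y)$. In case (i) the normalized regret tends to $(q-\lambda)_+$ if $\lambda>y$, and to $(\lambda-q)_+$ if $\lambda<y$. Its upper limit is at most $|q-y|$ if $\lambda=y$. Hence
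$$r_n/s_n\to\max(q^+-y,\ y-q^-).$$
Each limit has a unique minimizer in $y$, and the assertions follow. □

To verify the hypothesis of (i) we use the inequality of von Bahr and Esseen (1965): $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$ for independent centered real variables and $1\le p\le2$. Under (A) it gives, uniformly over $\mathscr H$,
$$\sup_HE|X\varepsilon|^p<\infty\quad\Longrightarrow\quad|\Delta|^2=O_P(n^{2/p-2}).\tag{12}$$

## 4. The class of multivariate Student distributions

In this section $\mathscr H$ consists of the single law of
$$(X,\varepsilon)=\sqrt W\,(N,N_0).\tag{13}$$
Here $(N,N_0)$ is standard normal in $\mathbb R^{m+1}$, and $W>0$ is independent of it, with $EW=1$ and $EW^{-1/2}<\infty$. Conditions (A), (3) and (C) hold.

If $W=(\nu-2)/\chi^2_\nu$, then $\mathscr G$ is the class $\mathscr T_\nu$ of all nonsingular centered multivariate Student distributions with $\nu$ degrees of freedom and residual variance at most one. The choice $W=1$ gives the normal class. In these classes the laws are mutually absolutely continuous, and $\theta_n$ takes both signs for large $n$. Thus $r_n^*>0$, and asymptotically minimax sequences exist.

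**THEOREM 1.** *Let $\mathscr G=\mathscr T_\nu$.*

(i) *If $\nu>4$, a sequence of penalties is asymptotically minimax if and only if*
$$C_n\to\frac{\nu-2}{\nu-4}\,c_d(d).$$

(ii) *If $\nu=4$, it is asymptotically minimax if and only if*
$$C_n\sim\tfrac12c_d(2d)\log n .$$

(iii) *If $2<\nu<4$, every asymptotically minimax sequence satisfies*
$$C_n\sim\tfrac14(\nu-2)^{\nu/2}\,\Gamma(2-\nu/2)\,(M_m-M_k)\,n^{2-\nu/2},$$
*where $M_j=\Gamma(j/2+\nu/2-1)/\Gamma(j/2)$ for $j\ge1$, and $M_0=0$.*

By (11), for large $d$ the penalty in (i) is close to $d(\nu-2)/(\nu-4)$, and the penalty in (ii) is close to $\frac34d\log n$. The proof uses one more lemma.

**LEMMA 4.** *In* (13), *suppose $L(t)=E[W^2;W\le t]$ is slowly varying. Choose $a_n\to\infty$ with $nL(a_n)/a_n^2\to1$, and put $v_n=L(a_n)$. Then*
$$n\kappa_n\sim nE|\Delta|^2\sim mL(n),\qquad nq_n\sim dL(n),\qquad \sqrt{n/v_n}\,\Delta\xrightarrow{d}N(0,I_m).$$
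*The hypothesis of Lemma* 1(ii) *holds for $e=\varepsilon$, and in probability*
$$\frac{\sum W_i^2}{nv_n}\to1,\qquad \frac{\max W_i^2}{\sum W_i^2}\to0 .\tag{14}$$

**PROOF.** Slow variation implies $tE[W;W>t]=o(L(t))$ [Feller (1971), Section VIII.9]. For $f=g$ or $f=h$ we have $0\le f\le1$ and $|f(u)-u|\le2u^2$. Splitting at $W=\eta n$ gives
$$nE[Wf(W\chi_j^2/n)]=jL(\eta n)+O(\eta L(n))+o(L(n)).$$
Since $\eta$ is arbitrary, this and Lemma 1 prove the statements about expectations. The same split gives
$$nE[\varepsilon^2;|X|^2>\delta n]\le c\eta\delta^{-2}L(n)+o(L(n)),$$
which verifies the hypothesis of Lemma 1(ii).

Next, $nP(W>\eta a_n)\to0$. The sum $a_n^{-2}\sum W_i^21\{W_i\le\eta a_n\}$ has mean tending to one and variance at most $\eta^2+o(1)$. This proves (14). Given the $W_i$, the vector $\sum X_i\varepsilon_i=\sum W_iN_iN_{0i}$ is a weighted sum of i.i.d. centered vectors with identity covariance. The limit law follows from (14) and Lindeberg's theorem. □

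**PROOF OF THEOREM 1.** If $L(n)/v_n\to\rho<\infty$, then Lemma 3(ii) applies with $s_n=v_n/n$ and $q=\rho d$. Minimaxity is then equivalent to
$$C_n\sim c_d(\rho d)\,v_n .\tag{15}$$
Put $\beta=\nu/2$. The density of $W$ is $(\beta-1)^\beta w^{-\beta-1}e^{-(\beta-1)/w}/\Gamma(\beta)$.

For $\nu>4$ we have $v_n\to EW^2=(\nu-2)/(\nu-4)$ and $\rho=1$. For $\nu=4$ we have $L(t)\sim\log t$ and $\log a_n\sim\frac12\log n$. Thus $v_n\sim\frac12\log n$ and $\rho=2$. This proves (i) and (ii).

Let $1<\beta<2$ and $s_n=n^{1-\beta}$. For $f=g$ or $h$ and $j\ge1$, the substitution $u=w\chi_j^2/n$ and monotone convergence give
$$\frac{E[Wf(W\chi_j^2/n)]}{s_n}\to\frac{(\beta-1)^\beta}{\Gamma(\beta)}\,E(\chi_j^2)^{\beta-1}\int_0^\infty u^{-\beta}f(u)\,du<\infty .$$
Here $E(\chi_j^2)^{\beta-1}=2^{\beta-1}M_j$, and for $f=g$ the integral equals $\Gamma(2-\beta)\Gamma(\beta)$. Hence $\kappa_n=O(s_n)$ and
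$$q_n/s_n\to\tfrac12(\nu-2)^{\nu/2}\,\Gamma(2-\nu/2)(M_m-M_k)>0 .$$
Finally, $2-2/\beta>\beta-1$, so (12) with $p$ slightly below $\beta$ gives $|\Delta|^2=o_P(s_n)$. Lemma 3(i) proves (iii). □

**REMARK 1.** For $2<\nu<4$, Lemma 3 gives $r_n^*=o(n^{1-\nu/2})$, whereas AIC and BIC have maximal regret of exact order $n^{1-\nu/2}$. Both penalize too little, and both lose an unbounded factor.

**REMARK 2.** The Hannan–Quinn magnitude also occurs. If $P(W>t)\sim a/(2t^2\log t)$, then $L(t)\sim a\log\log t$ and $\rho=1$. By (15), the minimax penalty is asymptotic to $a\,c_d(d)\log\log n$.

The value $\rho=2$ at $\nu=4$ has a simple meaning. Half of the expected estimation error comes from values of $W$ between $\sqrt{n\log n}$ and $n$, which a typical sample does not contain. This suggests also comparing the two fitted predictors by their prediction errors given the sample. Define the *realized regret* of a selection $\hat\jmath$ by
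$$E\big[\ell_{\hat\jmath}-\min(\ell_{\rm I},\ell_{\rm II})\big].\tag{16}$$

**THEOREM 2.** *Replace* (2) *by* (16). *There is a nonempty compact set $\mathscr C_d\subset(0,\infty)$, whose elements are $d+O(\sqrt d)$ as $d\to\infty$, with the following properties.*

(i) *For the normal class, $C_n$ is asymptotically minimax if and only if ${\rm dist}(C_n,\mathscr C_d)\to0$.*

(ii) *For $\mathscr T_4$, $C_n$ is asymptotically minimax if and only if ${\rm dist}\big(C_n/(\tfrac12\log n),\mathscr C_d\big)\to0$.*

Thus, for every $d$, passing from the normal class to $\mathscr T_4$ multiplies the minimax penalties by $\frac12\log n$. This is exactly the factor that turns AIC into BIC.

**PROOF.** Use Lemma 4 with $s_n=v_n/n$, and with $\rho=1$ or $\rho=2$, respectively. The realized regret equals
$$E(\ell_{\rm I}-\ell_{\rm II})_++E[\ell_{\rm II}-\ell_{\rm I};F<x_n].\tag{17}$$
The first $k$ coordinates of $\hat\alpha_{\rm II}-\hat\alpha_{\rm I}$ are $S_{UU}^{-1}S_{UZ}(b+\Delta_Z)$. Hence, when $\|S-I_m\|\le\eta\le1/2$,
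$$\big|\ell_{\rm I}-\ell_{\rm II}-(|\Delta_Z|^2-\tau^2)\big|\le c\eta(|\Delta|^2+\tau^2).\tag{18}$$

Compare $(\ell_{\rm I}-\ell_{\rm II})_+$ with $(|\Delta_Z|^2-\tau^2)_+$. Both are always at most $|\Delta|^2$. On the event in (18), with $\eta$ small, both vanish if $\tau^2>2|\Delta|^2$, so they differ by at most $3c\eta|\Delta|^2$. Lemma 1(ii) now gives, uniformly in $\alpha$,
$$E(\ell_{\rm I}-\ell_{\rm II})_+=E|\Delta_Z|^2-E\min(|\Delta_Z|^2,\tau^2)+o(s_n).\tag{19}$$
By spherical symmetry, $E|\Delta_Z|^2=(d/m)E|\Delta|^2\sim\rho d\,s_n$.

Suppose $x_n/s_n\to y<\infty$. On $\{F<x_n\}$, Lemma 2(ii) gives
$$|\ell_{\rm II}-\ell_{\rm I}|\le x_nQ+2|\Delta|\sqrt{x_nQ}.$$
After division by $s_n$ this bound is uniformly integrable, by (8) and the Cauchy–Schwarz inequality.

Let $\zeta\sim N(0,I_d)$. If $b/\sqrt{s_n}\to\mu$ and $\lambda=|\mu|^2$, then (17)–(19) show that the realized regret divided by $s_n$ tends to $(\rho-1)d+\Psi(\lambda,y)$, where
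$$\Psi(\lambda,y)=E(|\zeta|^2-\lambda)_++E[\lambda-|\zeta|^2;\ |\mu+\zeta|^2<y]\ \ge0 .$$
If $\tau^2/s_n\to\infty$, then $P(F<x_n)\to0$ and the upper limit is at most $(\rho-1)d$. The normalized maximal regret therefore tends to $(\rho-1)d+\Psi(y)$, where $\Psi(y)=\sup_\lambda\Psi(\lambda,y)$. If instead $x_n/s_n\to\infty$, Fatou's lemma bounds its lower limit by $E(\lambda-|\zeta|^2)_+$ for every $\lambda$, so it tends to infinity.

The term $(\rho-1)d$ does not depend on $y$. Hence (i) and (ii) hold with $\mathscr C_d=\{y/2:\ y\text{ minimizes }\Psi\}$.

It remains to locate this set. With $\Psi(\infty,y)=0$, the function $\Psi(\lambda,y)$ is continuous on $[0,\infty]\times[0,\infty)$. So $\Psi(y)$ is continuous and positive, and it tends to infinity. Also $\Psi(0)=d$. For $y>0$ we have $\Psi(0,y)<d$. As $y\to0$, uniformly in $\lambda>0$,
$$\Psi(\lambda,y)\le d-E\min(|\zeta|^2,\lambda)+\lambda P\{\chi_d^2(\lambda)<y\}\le d-(c-o(1))\min(\lambda,1).$$
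By compactness, $\Psi(y)<d$ for small $y>0$, so $0\notin\mathscr C_d$. Finally,
$$|\Psi(\lambda,y)-R_d(\lambda,y)|\le E\big||\zeta|^2-d\big|\le\sqrt{2d}.$$
By (10), every minimizer of $\Psi$ is $2d+O(\sqrt d)$. □

Stone's equivalence changes in the same way. Leave-one-out cross-validation selects the model with the smaller value of
$${\rm CV}_j=\sum_i\hat\varepsilon_{ji}^2/(1-w_{ji})^2,$$
where $\hat\varepsilon_{ji}$ and $w_{ji}$ are the residuals and leverages of model $j$.

**THEOREM 3.** *Uniformly over $\mathscr T_4$, the probability that leave-one-out cross-validation and BIC select the same model tends to one.*

**PROOF.** Both rules are invariant. It suffices to consider $T=I_m$, $\sigma=1$ and $\tau^2/s_n\to\lambda\in[0,\infty]$, where $s_n=v_n/n$.

Uniformly in $i$, $w_{{\rm I}i}=(1+o_P(1))|X_i|^2/n$, and the largest leverage is $o_P(1)$. Hence
$${\rm CV}_{\rm I}-{\rm RSS}_{\rm I}=(2+o_P(1))\,n^{-1}\sum|X_i|^2\hat\varepsilon_{{\rm I}i}^2 .$$
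By (14) and Chebyshev's inequality conditional on the $W_i$,
$$n^{-1}\sum|X_i|^2\varepsilon_i^2=(m+o_P(1))v_n,\qquad n^{-1}\sum|X_i|^4=O_P(v_n).$$
Since $|\hat\varepsilon_{ji}-\varepsilon_i|\le\sqrt{\ell_j}\,|X_i|$, we obtain ${\rm CV}_{\rm I}={\rm RSS}_{\rm I}+(2m+o_P(1))v_n$.

If $\lambda<\infty$, the same argument gives ${\rm CV}_{\rm II}={\rm RSS}_{\rm II}+(2k+o_P(1))v_n$. Cross-validation then selects model I when $F/s_n\ge2d+o_P(1)$. Since $v_n\sim\frac12\log n$, BIC does so when $F/s_n\ge2d+o(1)$. The limit law of $F/s_n$ is continuous, so the rules agree with probability tending to one.

If $\lambda=\infty$, then $F/s_n\to\infty$ in probability. As ${\rm CV}_{\rm II}\ge{\rm RSS}_{\rm II}$, both rules select model I with probability tending to one. □

## 5. General classes of distributions

We return to the regret (2) and to an arbitrary set $\mathscr H$.

**THEOREM 4.** *Assume* (A) *and* (B), *and let $C_n$ be asymptotically minimax.*

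(i) *$C_n=O(n\kappa_n)$.*

(ii) *If* (C) *holds and $\liminf(q_n^++q_n^-)/\kappa_n>0$, then*
$$C_n\asymp n\kappa_n=\sup_{H\in\mathscr H}E[\varepsilon^2\min(|X|^2,n)].$$

**PROOF.** (i) By (8), the rule that always selects model I has $r_n\le2\kappa_n$. If $x_n/\kappa_n\to\infty$ along a subsequence, the first step in the proof of Lemma 3 gives $r_n/\kappa_n\to\infty$. Hence $C_n\le nx_n/2=O(n\kappa_n)$.

(ii) Suppose that along a subsequence $x_n=o(\kappa_n)$ and $q_n^\pm/\kappa_n\to q^\pm$. By hypothesis, $q^+>(-q^-)_+$.

Choose $H_n$ with $q_n(H_n)/\kappa_n\to q^+$. Fix a unit vector $u$ and an integer $M$, and consider $b=3l\sqrt{x_n}\,u$ for $l=1,\dots,M$. The $M$ events $\{|b+\Delta_Z|^2<2x_n\}$ are disjoint. By Lemma 2(i), one of these values of $b$ has $P(F<x_n)\le1/M+o(1)$. It also has $\tau^2=o(\kappa_n)$. Since $M$ is arbitrary, $\liminf r_n/\kappa_n\ge q^+$.

We show that the threshold $x=y\kappa_n$ does strictly better when $y>0$ is small. Use (8) and Lemma 2(iii) with $\eta=y^{1/3}$. Wherever $\theta_n<0$, the regret is at most
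$$\{(-q^-)_++cy^{1/3}+o(1)\}\kappa_n .$$
If $\tau^2\ge x/16$, then $\theta_n\le(q^+-y/16+o(1))\kappa_n$.

There remains the case $\theta_n>0$ and $\tau^2<x/16$. Given the $(X_i,V_i)$, the vector $\Delta_Z$ is centered normal. With probability at least $1/2$ its conditional covariance has trace at most $4\kappa_n$. Therefore
$$P(F<x)\ge P(|\Delta_Z|^2\le x/16)-o(1)\ge\tfrac12P(\chi_d^2\le y/64)-o(1),$$
while $\theta_n\le(q^++o(1))\kappa_n$.

The three bounds give $\limsup r_n/\kappa_n<q^+$ for the threshold $y\kappa_n$. This contradicts the minimaxity of $x_n$. □

**COROLLARY 1.** (i) *Under* (A) *and* (B), *asymptotically minimax penalties are bounded if $\sup_HE|X|^2\varepsilon^2<\infty$. In particular, bounded fourth moments suffice.*

(ii) *Assume* (B), (C) *and $P(|X|>t)+P(|\varepsilon|>t)\le K_0t^{-4}$ for all $t>0$ and $H\in\mathscr H$. If $\mathscr G\supset\mathscr T_4$, then every asymptotically minimax sequence satisfies $C_n\asymp\log n$.*

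**PROOF.** Part (i) is immediate. In (ii), condition (A) holds, and the upper $u$-quantiles of $|X|^2$ and $\varepsilon^2$ are at most $(K_0/u)^{1/2}$. The rearrangement inequality gives
$$n\kappa_n\le\int_0^1(K_0/u)^{1/2}\min\{(K_0/u)^{1/2},n\}\,du=O(\log n),$$
and also $E[\varepsilon^2;|X|^2>n]\le2K_0/n$. Since $g$ increases on $[0,1]$, it follows that $nq_n^-\ge-2K_0$. By Lemma 4, $nq_n^+\ge(d+o(1))\log n$. Now apply Theorem 4(ii). □

For classes with freely varying coefficients, part (i) reduces the sixteen moments of Goldenshluger and Greenshtein to four. The class $\mathscr T_4$ shows that no smaller common order will do.

The regressors and the error may also have different numbers of moments. Fix $p_1,p_2>2$, $A_1,A_2>0$ and $K>1$. Let $\mathscr H(p_1,p_2)$ consist of all standardized laws satisfying (C), (3) and
$$E|X|^{p_1}\le m^{p_1/2}+A_1,\qquad EV^{p_2}\le1+A_2 .$$
By Jensen's inequality, $m^{p_1/2}$ and $1$ are the smallest possible values of these moments. Put
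$$\gamma=\frac{p_1}2\Big(1-\frac2{p_2}\Big),\qquad A=A_1^{1-2/p_2}A_2^{2/p_2}.$$
Then $\gamma<1$ exactly when $1/p_1+1/p_2>1/2$. In that case define
$$q^+=A\max_{u>0}\frac{g(u)}{u^\gamma}=\frac A4(1-\gamma)^{1-\gamma}(1+\gamma)^{1+\gamma},\qquad q^-=-A\,1\{k\ge1\}\max_{u\ge1}\frac{1/4-g(u)}{u^\gamma}.$$
Note that $0\le-q^-<A/4\le q^+$.

**THEOREM 5.** *For $\mathscr H(p_1,p_2)$, asymptotically minimax penalties are bounded if and only if $1/p_1+1/p_2\le1/2$. If $1/p_1+1/p_2>1/2$, the following hold.*

(i) *$C_n$ is asymptotically minimax if and only if $C_n\sim\frac14(q^++q^-)n^{1-\gamma}$. Moreover, $r_n^*\sim\frac12(q^+-q^-)n^{-\gamma}$.*

(ii) *The minimax regret over all selection rules, randomized or not, is asymptotic to $\frac14(q^+-q^-)n^{-\gamma}$. It is attained by the random penalty $\frac12n^{1-\gamma}\max(\Upsilon,0)$, where $\Upsilon$ is uniform on $[q^-,q^+]$ and independent of the data.*

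The lower bound in (ii) uses a contamination that the sample cannot detect, an idea going back to Bahadur and Savage (1956). Randomization plays the same role here as in minimax regret treatment choice under partial identification [Manski (2007)].

**PROOF.** If $1/p_1+1/p_2\le1/2$, apply Hölder's inequality and Corollary 1(i). Otherwise let $s_n=n^{-\gamma}$ and $1/p=1/p_1+1/p_2$. Then $1<p<2$ and
$$2-2/p-\gamma=(1-2/p_1)(1-\gamma)>0 .$$
By (12), $|\Delta|^2=o_P(s_n)$ uniformly. Since $h(u)\le u^\gamma$, Hölder's inequality gives $\kappa_n=O(s_n)$. By Lemma 3(i), part (i) follows once we show that $q_n^\pm/s_n\to q^\pm$.

*Bounds on $q_n$.* Let $B=\{|X|>\log n,\ V>\log n\}$. The complement of $B$ contributes $O(n^{-1}\log^2n)=o(s_n)$ to $q_n(H)$. By Jensen's inequality and uniform integrability,
$$E[V^{p_2};B^c]\ge(E[V^2;B^c])^{p_2/2}=1-o(1).$$
So $E[V^{p_2};B]\le A_2+o(1)$, and similarly $E[|X|^{p_1};B]\le A_1+o(1)$. Hölder's inequality gives $E[V^2|X|^{2\gamma};B]\le A+o(1)$. By the definition of $q^\pm$,
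$$\frac{q^-}A\Big(\frac{|X|^2}n\Big)^\gamma\le g\Big(\frac{|X|^2}n\Big)-g\Big(\frac{|U|^2}n\Big)\le\frac{q^+}A\Big(\frac{|X|^2}n\Big)^\gamma .$$
Hence $q^--o(1)\le q_n(H)/s_n\le q^++o(1)$, uniformly in $H$.

*Extremal laws.* Fix $0<t<1$ and $z\in\mathbb R^m\setminus\{0\}$. Put $\pi_n=tA_1(n|z|^2)^{-p_1/2}$, so that $n\pi_n\to0$. Define $(\tilde X,\tilde V)$ as a mixture:

- with probability $1-\pi_n$, $\tilde X$ is uniform on the sphere of radius $\sqrt m$ and $\tilde V=1$;
- with probability $\pi_n$, $\tilde X$ is $\pm\sqrt n\,z$, with a fair random sign, plus an independent standard normal vector, and $\tilde V=(tA_2/\pi_n)^{1/p_2}$.

Both components satisfy (3) with constant $1$. We have $E\tilde X\tilde X'=I_m+n\pi_nzz'\to I_m$ and $E\tilde V^2\to1$. The moments of orders $p_1$ and $p_2$ tend to $m^{p_1/2}+tA_1$ and $1+tA_2$.

Standardize $\tilde X$ by the Cholesky factor of its covariance, and $\tilde V$ by its $L^2$ norm. The resulting law $H_n$ belongs to $\mathscr H(p_1,p_2)$ for large $n$, and
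$$q_n(H_n)/s_n\to tA|z|^{-2\gamma}\{g(|z|^2)-g(|z_U|^2)\}.$$
The choice $z_U=0$, $|z|^2=(1-\gamma)/(1+\gamma)$ gives the limit $tq^+$. If $k\ge1$, taking $|z_U|=1$ and $|z|^2$ equal to the maximizer in the definition of $q^-$ gives $tq^-$. If $k=0$, the uncontaminated law gives $q^-=0$. Letting $t\to1$ completes the proof of (i).

*Lower bound in* (ii). Fix $b$ with $|b|^2=t(q^++q^-)s_n/2$. For each of the two extremal laws, let the observed vector be
$$\big(\sqrt t\,(b'\tilde Z+\tilde VN_0),\ \tilde X\big).$$
Both distributions lie in $\mathscr G$ for large $n$. By (8), their values of $\theta_n/s_n$ tend to $\pm t^2(q^+-q^-)/2$. The two samples can be coupled to coincide unless an outlier occurs, so their total variation distance tends to zero. Any rule therefore errs with probability at least $1/2-o(1)$ under one of them. Let $t\to1$.

*Upper bound in* (ii). Use the random penalty, and suppose $\tau^2/s_n\to\lambda$. If $\lambda=\infty$, the regret is $o(s_n)$ by (9). Otherwise $F/s_n\to\lambda$ in probability, and the probability of selecting model I tends to $P(\Upsilon\le\lambda)$. The normalized regret has upper limit at most
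$$\max\{(q^+-\lambda)_+P(\Upsilon\le\lambda),\ (\lambda-q^-)P(\Upsilon>\lambda)\}=\frac{(q^+-\lambda)_+(\lambda-q^-)}{q^+-q^-}\le\frac{q^+-q^-}4 .\qquad\square$$

## 6. Discussion

The minimax regret criterion does not by itself favor bounded penalties. With two fixed models it produces the magnitudes of Akaike, of Hannan and Quinn, and of Schwarz, as well as powers of $n$. What matters is whether large errors occur at points of high leverage. If $E(\varepsilon^2\mid X)$ is uniformly bounded, then so is (1), however heavy the tails permitted by (A).

The logarithm found here has no connection with prior probabilities or with consistency. It is the rate of growth of a sample kurtosis. Schwarz's factor $\frac12$ appears at $\nu=4$ because the largest of the $W_i$ is of order $\sqrt n$. Cross-validation responds to this observed kurtosis. The expected risk also counts outliers that the sample has not shown, which accounts for the difference between $\frac12d\log n$ in Theorems 2 and 3 and $\frac34d\log n$ in Theorem 1.

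Except in Theorem 5(ii), minimaxity refers to the family of penalized rules, as in Goldenshluger and Greenshtein (2000). We do not claim that these rules compete with the Student likelihood when $\nu$ is known. Likewise, statements about large $d$ concern the ratio of penalties, with $n\to\infty$ taken first. Lemma 1, Theorem 4(i) and Corollary 1(i) do not require a correct linear model, but the lower bounds on penalties and their exact constants use (C). We have not determined the minimax penalty without that condition.
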